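# The fastest decay of generic heat equations under delayed sampled-data observer-based control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional observer-based controllers were recently shown to stabilize the 2D heat equation over a network with few actuators and sensors. We determine how fast such a loop can converge. We consider a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, with $m$ actuators updated with period $h_u$ and $p$ sensors sampled without noise with period $h_y$. Under a nondegeneracy assumption (a quantitative Kalman rank condition), we find $a_*$ such that the decay $\exp(-at^{1+2/d})$ is achievable for every $a<a_*$, while no causal controller achieves it for $a>a_*$. In 2D,
$$a_*=\frac{2\pi}{|\Omega|\,(h_u/m+h_y/p)}.$$
The controller is linear, and it allows any bounded delays of time-stamped, buffered packets. We also find the logarithmic asymptotics of the least overshoot at a large exponential rate. For one actuator and one sensor, aperiodic updates and self-triggered sampling with the same average dwell times do not increase $a_*$. On every domain, the assumption holds almost surely after arbitrarily small random perturbations of the reaction coefficient and of the in-domain profiles. Examples with boundary actuation and boundary measurement are given.

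**Keywords:** parabolic PDEs, observer-based control, sampled-data control, time delay, performance limitations.

## 1. Introduction

Modal decomposition allows parabolic PDEs to be stabilized by finite-dimensional observer-based controllers. A constructive LMI-based design for the 1D heat equation was given in [10], and it was extended to delays and network-based control in [11]. Sampled-data controllers were also designed in [7,9]. Event-triggered and self-triggered controllers, which aim to save transmissions, were studied in [5,17].

For higher-dimensional domains, output feedback was studied in [12,13], and state feedback with finitely many inputs and a prescribed exponential rate in [2]. Wang and Fridman [21] treated the 2D heat equation under input/output delays, including the sawtooth delays created by sampling. They proved exponential stability for large observer dimension and small delays, with few actuators and sensors. These results do not say how much performance is lost by using few devices and few transmissions, or whether another controller could do much better.

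Much faster convergence is possible without sampling. Finite-time stabilization was obtained in [4] in 1D. If the input may be an arbitrary function on a subdomain, the rate $\delta$ can be reached with overshoot $e^{C\sqrt\delta}$ [22,23]. For held inputs, approximate null controllability was studied in [20]. To our knowledge, the best decay under sampled-data output feedback with finitely many devices has not been determined, even in 1D.

In this paper we determine it for nondegenerate devices (Assumption 1 below). The actuators receive $R_u$ real numbers per unit time, and the sensors send $R_y$, where
$$R_u=\frac m{h_u},\qquad R_y=\frac p{h_y},\qquad\text{and we set}\quad \frac1R=\frac1{R_u}+\frac1{R_y}. \tag{1.1}$$
Let $-\mu_n$ be the open-loop eigenvalues. Let $M(\delta)$ be the infimum, over all causal controllers, of the constants $M$ in $\|z(t)\|\le Me^{-\delta t}\|z(0)\|$. We prove that
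$$\ln M(\delta)\sim\frac1R\sum_n(\delta-\mu_n)_+,\qquad\delta\to\infty. \tag{1.2}$$
The sum is the entropy, in the sense of data-rate theorems [15], of the plant shifted by $\delta$. The contribution relative to earlier work is as follows.

- In contrast to the sufficient conditions of [11,21], we give matching bounds over all causal controllers, including nonlinear and time-varying ones (Theorem 2.1). In 2D the fastest decay is Gaussian. Its constant depends only on $|\Omega|$ and $R$.
- In relation to [5,17], we show that for one actuator and one sensor, periodic transmission has the optimal decay constant. The competitors may use self-triggered sampling and any input with a limited rate of sign changes (Theorem 3.1).
- The assumption holds for generic reaction coefficients and in-domain profiles, on every bounded Lipschitz domain in every dimension (Theorem 4.1).

Our input design is a sampled version of the moment method [6]. Splitting the modes among the inputs is used in [2]. Testing a controller on a state that produces zero data is a standard argument in information-based complexity [19]. Section 4 adapts the proof in [3] of Minami's estimate [14].

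*Notations and preliminaries.* Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain whose boundary is split into measurable parts $\Gamma_D$ and $\Gamma_N$. Let $q\in L^\infty(\Omega)$ be real. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\mathbf e_j$ for the coordinate vectors. The letter $C$ denotes positive constants that may change from line to line.

Let $\mathcal A=-\Delta-q$ be the self-adjoint operator with form domain $\{f\in H^1(\Omega):f|_{\Gamma_D}=0\}$, and let $S(t)=e^{-t\mathcal A}$. Its eigenvalues are $\mu_1\le\mu_2\le\cdots$, with real orthonormal eigenfunctions $\phi_n$.

**Lemma 1.1** (Weyl's law; [16] and Dirichlet–Neumann bracketing). *As $\sigma\to\infty$, $\#\{n:\mu_n\le\sigma\}\sim\rho\sigma^{d/2}$. Here $\rho=\omega_d|\Omega|/(2\pi)^d$, and $\omega_d$ is the volume of the unit ball.*

For $I\subset\mathbb N$ put
$$H_I(\sigma)=\sum_{n\in I}(\sigma-\mu_n)_+,\qquad H=H_{\mathbb N},\qquad F(\sigma)=\frac{\rho\,\sigma_+^\alpha}{\alpha},\qquad\alpha=1+\frac d2.$$
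Then $H(\sigma)\sim F(\sigma)$, $N\mu_N\sim\alpha F(\mu_N)$ and $N\ln N=o(N\mu_N)$. For $t,\sigma\ge0$ we use the Legendre pair
$$w_R(t):=\sup_{\sigma\ge0}\Big[\sigma t-\frac{F(\sigma)}R\Big]=\frac d{d+2}\Big(\frac R\rho\Big)^{2/d}t^{1+2/d},\qquad \sup_{t\ge0}[\sigma t-w_R(t)]=\frac{F(\sigma)}R. \tag{1.3}$$
An *index interval* is a finite set of consecutive positive integers. For $V(s)=\sum_{i\ge1}v_ie^{ihs}$, where $i$ is an integer index, put $\|V\|_\sigma=\sum_i|v_i|e^{ih\sigma}$. The *degree* of $V$ is the largest $i$ with $v_i\ne0$.

**Lemma 1.2** (Descartes' rule [1, Section 3.2]). *A nonzero real combination of $e^{\nu_0t},\dots,e^{\nu_rt}$, where $\nu_0<\dots<\nu_r$, has at most $r$ real zeros counted with multiplicity. If it has $r$ zeros, its coefficients are nonzero and alternate in sign.*

**Lemma 1.3** (Spectral averaging [18, Chapter 11]). *If $G$ is a real symmetric matrix, $v\ne0$, and $J$ is an interval, then $\int_{\mathbb R}v^{\mathrm T}\chi_J(G+\theta vv^{\mathrm T})v\,d\theta=|J|$.*

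## 2. Periodic actuation and measurement

### 2.1 System description and controller design

Consider
$$\begin{aligned}&z_t=\Delta z+qz+b^{\mathrm T}u(t)\ \text{ in }\Omega,\qquad z(0)=z_0\in L^2(\Omega),\\ &z=0\ \text{ on }\Gamma_D,\qquad \partial z/\partial\mathbf n=b_\Gamma^{\mathrm T}u(t)\ \text{ on }\Gamma_N,\\ &y(t)=\int_\Omega c\,z(t)+\int_{\Gamma_N}c_\Gamma\,z(t).\end{aligned}\tag{2.1}$$
The profiles $b,b_\Gamma$ (with values in $\mathbb R^m$) and $c,c_\Gamma$ (with values in $\mathbb R^p$) are square integrable. The modes $z_n=\langle z,\phi_n\rangle$ satisfy
$$\dot z_n=-\mu_nz_n+b_n^{\mathrm T}u,\qquad y=\sum_nc_nz_n, \tag{2.2}$$
where $b_n=\int_\Omega b\phi_n+\int_{\Gamma_N}b_\Gamma\phi_n$, and $c_n$ is defined likewise. By the trace theorem, $\sum_n(|b_n|^2+|c_n|^2)/(1+|\mu_n|)<\infty$. Hence, for locally bounded $u$, (2.2) defines $z\in C([0,\infty);L^2(\Omega))$, and the series for $y(t)$ converges absolutely for $t>0$.

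The input is held: $u(t)=u_i$ on $[(i-1)h_u,ih_u)$. Therefore
$$e^{kh_u\mu_n}z_n(kh_u)=z_n(0)+\gamma_n\sum_{i=1}^ke^{ih_u\mu_n}b_n^{\mathrm T}u_i,\qquad\gamma_n=\int_0^{h_u}e^{-\mu_nt}dt\asymp\frac1{1+|\mu_n|}. \tag{2.3}$$
Fix $\tau\ge0$. A *causal controller* chooses each $u_i$ as an arbitrary function of the samples $y(jh_y)$ with $0<jh_y\le(i-1)h_u-\tau$. This covers time-varying delays in both networks whose upper bounds sum to $\tau$, provided that packets are time-stamped and the actuator applies each value at its scheduled time.

We need a quantitative rank condition. For a period $h$ and an index interval $I$ with $|I|=mr$, set
$$\mathcal K_I=\big[e^{h\mu_n}b_n^{\mathrm T},\dots,e^{rh\mu_n}b_n^{\mathrm T}\big]_{n\in I},\qquad D_I=\prod_{n\in I}e^{h\mu_n}\prod_{\substack{n,l\in I,\ n<l\\ m\,\mid\,l-n}}(e^{h\mu_l}-e^{h\mu_n}).$$
Up to row factors and column order, $\mathcal K_I$ is the Kalman matrix of the sampled modes in $I$. If these modes are assigned cyclically to the inputs with unit gains, then $|\det\mathcal K_I|=D_I$.

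We call $(b_n)\subset\mathbb R^m$ *nondegenerate for $h$* if at least one of the following holds.

**(a)** We have $\mu_{n+m}-\mu_n\ge n^{-C}/C$ for all $n$. Moreover, $|\det\mathcal K_I|\ge D_Ie^{-o(N\mu_N)}$ as $N=\max I\to\infty$, uniformly in $I$.

**(b)** The set $\mathbb N$ is a disjoint union of sets $J_1,\dots,J_m$ of density $1/m$. For $n\in J_j$, the vector $b_n$ is a multiple of $\mathbf e_j$, $|b_n|\ge n^{-C}/C$, and $|\mu_l-\mu_n|\ge n^{-C}/C$ for all $l\in J_j\setminus\{n\}$.

**Assumption 1.** The family $(b_n)\subset\mathbb R^m$ is nondegenerate for $h_u$, and $(c_n)\subset\mathbb R^p$ is nondegenerate for $h_y$.

For $m=p=1$, it suffices that $|b_n|$, $|c_n|$ and $\mu_{n+1}-\mu_n$ have polynomial lower bounds.

**Lemma 2.1.** *Let $(b_n)$ be polynomially bounded and nondegenerate for $h$. Let $I$ be an index interval whose length is divisible by $m$, with $N=\max I$ large. Then there are $\mathbb R^m$-valued sums $V_n(s)=\sum_{i\ge1}v_{n,i}e^{ihs}$, $n\in I$, of degree at most $|I|/m+o(N)$, such that*
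$$b_l^{\mathrm T}V_n(\mu_l)=\delta_{ln}\quad(l\in I),\qquad \ln\|V_n\|_\sigma\le\frac hm\big[H_I(\sigma)-H_I(\mu_n)\big]+o(N)(\mu_N+|\sigma|)\quad(\sigma\in\mathbb R). \tag{2.4}$$
*If $1\notin I$, put $\pi_1=-1$ and $\pi_n=b_1^{\mathrm T}V_n(\mu_1)$ for $n\in I$. Then, for some $r\ge|I|/m-o(N)$, with $r=|I|$ if $m=1$,*
$$\sum_{n\in\{1\}\cup I}\pi_nb_ne^{ih\mu_n}=0\quad(1\le i\le r),\qquad \ln|\pi_n|\le-\frac hmH_I(\mu_n)+o(N\mu_N). \tag{2.5}$$
*The $o$-terms are uniform in $I$, $n$ and $\sigma$.*

*Proof.* Assume (a) and let $r=|I|/m$. Put $g(t)=-\ln(1-e^{-ht})$. For $\nu_1\le\dots\le\nu_r$, Vandermonde's formula gives
$$\big|\det(e^{ih\nu_k})_{i,k\le r}\big|=\exp\Big(h\sum_kk\nu_k-\sum_{k<l}g(\nu_l-\nu_k)\Big). \tag{2.6}$$
For a colouring of a set of indices with $m$ colours, define its *energy* as the sum of $g(|\mu_l-\mu_n|)$ over pairs of equal colour. Let $\mathcal G(\cdot)$ be the least energy of the set.

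The cyclic colouring attains $\mathcal G(I)$. Indeed, $g(t)=\int_0^\infty(L-t)_+g''(L)\,dL$ with $g''>0$. The number $(L-|\mu_l-\mu_n|)_+$ is the measure of the set of windows of length $L$ that contain both eigenvalues. In each window the cyclic colouring is as balanced as possible, so it has the fewest pairs of equal colour.

Moreover,
$$\mathcal G(I)\le\mathcal G(I\setminus\{n\})+O(N\ln N). \tag{2.7}$$
To see this, note that at most $m-1$ other eigenvalues with indices in $I$ lie within $N^{-C}/C$ of $\mu_n$. We may give $n$ a colour that none of them has.

For a list of $mr$ real numbers, let $E$ be the sum over $k$ of $h\lceil k/m\rceil$ times the $k$-th smallest number. Write $E_I$ for its value on $(\mu_l)_{l\in I}$, and $E_\sigma$ for its value when $\mu_n$ is replaced by $\sigma$. By (2.6), $\ln D_I=E_I-\mathcal G(I)$.

Take the coefficients of $V_n$ from the $n$-th column of $\mathcal K_I^{-1}$. This gives the identities in (2.4) and (2.5). By Cramer's rule, the $j$-th component of $V_n(s)$ is $\det\mathcal K'/\det\mathcal K_I$, where $\mathcal K'$ is obtained by replacing $(b_n,\mu_n)$ with $(\mathbf e_j,s)$.

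Expand $\det\mathcal K'$ by Laplace's rule along the $m$ groups of columns belonging to the individual inputs. There are at most $m^N$ terms, one for each colouring with classes of size $r$. Each term is a product of Vandermonde determinants and of at most $N$ polynomially bounded gains. For $\operatorname{Re}s=\sigma$ we have $|e^{hs}-e^{h\mu_l}|\le2e^{h\max(\sigma,\mu_l)}$. Hence (2.6) and the rearrangement inequality yield
$$|\det\mathcal K'|\le\exp\big(E_\sigma-\mathcal G(I\setminus\{n\})+O(N\ln N)\big).$$
By (a), (2.7) and Cauchy's coefficient bound, $\ln\|V_n\|_\sigma\le E_\sigma-E_I+o(N\mu_N)$. Finally, $dE_\sigma/d\sigma=(h/m)H_I'(\sigma)+O(1)$ almost everywhere. Integration from $\mu_n$ to $\sigma$ proves (2.4).

Assume (b). For $n\in I\cap J_j$ take the Lagrange sum
$$V_n(s)=\frac{b_n}{|b_n|^2}\,e^{h(s-\mu_n)}\prod_{l\in I\cap J_j,\ l\ne n}\frac{e^{hs}-e^{h\mu_l}}{e^{h\mu_n}-e^{h\mu_l}}.$$
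The identities follow from Lagrange interpolation, with $r$ the number of indices of $I$ in the class of $1$. The $l$-th factor contributes at most $N^C\exp[h(\sigma-\mu_l)_+-h(\mu_n-\mu_l)_+]$ to $\|V_n\|_\sigma$. Since $H'_{I\cap J_j}=H_I'/m+o(N)$, we again obtain (2.4).

In both cases, the bound in (2.5) follows from (2.4) at $\sigma=\mu_1$. ∎

The controller consists of a steering law for known states and an observer. Fix $\varepsilon\in(0,1)$.

**Steering law.** Put $f=F/R_u$, and fix a multiple $K\ge10\alpha$ of $m$. Let $N_n=K\max(n,n_0)$, with $n_0$ large enough for Lemma 2.1. Take $V_n$ from that lemma with $I=\{1,\dots,N_n\}$ and $h=h_u$.

The input with coefficients $V_n$ also excites the modes $l>N_n$. To make the corrections for this spillover converge, we postpone it slightly:
$$U_n(s)=e^{\theta_n(s-\mu_n)}V_n(s),\qquad\theta_n=h_u\lceil\varepsilon f'(\mu_n)/h_u\rceil.$$
Here $H_I\le H$ and $H_I(\mu_n)=H(\mu_n)$. By (2.4), Lemma 1.1 and Young's inequality, for all $n$ and $\sigma\ge0$,
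$$\ln\|U_n\|_\sigma\le f(\sigma)-f(\mu_n)+\varepsilon f'(\mu_n)(\sigma-\mu_n)+\tfrac{\varepsilon}{32}\big[f(\sigma)+f(\mu_n)\big]+C. \tag{2.8}$$
Let $W_n=e^{(1+\varepsilon/2)f(\mu_n)}$. If $l$ is large and $N_n<l$, the choice of $K$ gives $f'(\mu_n)\mu_l\le f(\mu_l)/8$ and $f(\mu_n)\le f(\mu_l)/8$. Thus (2.8) implies
$$|b_l^{\mathrm T}U_n(\mu_l)|\,W_n/W_l\le Ce^{-\varepsilon f(\mu_l)/4}\qquad(N_n<l). \tag{2.9}$$
For a state $\zeta=\sum\zeta_l\phi_l$, define recursively
$$x_l=-\frac{\zeta_l}{\gamma_l}-\sum_{n:\,N_n<l}b_l^{\mathrm T}U_n(\mu_l)\,x_n,\qquad\text{and set}\quad U(s)=\sum_nx_nU_n(s)=\sum_{i\ge1}u_ie^{ih_us}. \tag{2.10}$$
Since $le^{-\varepsilon f(\mu_l)/4}\to0$, induction with (2.9) gives $|x_l|\le CW_l\|\zeta\|$. By convexity, $f'(\mu_n)(\sigma-\mu_n)\le f(\sigma)-f(\mu_n)$. So (2.8) shows that the series for $U$ converges, with
$$\|U\|_\sigma\le Ce^{(1+3\varepsilon/2)f(\sigma)}\|\zeta\|\quad(\sigma\ge0),\qquad\gamma_lb_l^{\mathrm T}U(\mu_l)=-\zeta_l\quad(l\ge1). \tag{2.11}$$
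Let $u[\zeta](t)$ be the held input with values $u_i$, extended by zero to $t<0$. It depends linearly on $\zeta$.

**Observer.** The controller knows its past inputs. Subtracting their effect from the samples, it obtains the samples of the free output $y^0(t)=\sum_lc_le^{-\mu_lt}z_l(0)$.

For large $k$, apply Lemma 2.1 to $(c_n)$, $h_y$ and $I=\{1,\dots,N(k)\}$. Choose $N(k)\sim pk$ so that the resulting sums $Y_n(s)=\sum_i\ell_{n,i}e^{ih_ys}$ have degree less than $k$. We estimate $S(kh_y)z_0$ by
$$\hat z^k=\sum_{n\le N(k)}\Big(\sum_{1\le i<k}\ell_{n,i}^{\mathrm T}\,y^0((k-i)h_y)\Big)\phi_n. \tag{2.12}$$
For the remaining $k$, including $k=0$, put $\hat z^k=0$.

**Controller.** Let $T_0=0$. For $k\ge1$, let $T_k$ be the first multiple of $h_u$ with $T_k\ge kh_y+\tau$. Each correction of the estimate is steered to zero from time $T_k$ on:
$$u(t)=\sum_{k\ge1}u[\zeta^k](t-T_k),\qquad\zeta^k=S(T_k-kh_y)\big(\hat z^k-S(h_y)\hat z^{k-1}\big). \tag{2.13}$$
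This controller is causal. Each input value is a finite linear combination of past samples, and the observer dimension at time $t$ is asymptotic to $R_yt$.

### 2.2 Decay analysis and main result

**Upper bound.** Let $z[\zeta]$ be the solution with initial state $\zeta$ and input $u[\zeta]$, and let $\sigma\ge0$. By (2.3) and (2.11), its $n$-th mode at time $kh_u$ equals
$$e^{-kh_u\mu_n}\zeta_n+\gamma_n\sum_{i\le k}e^{(i-k)h_u\mu_n}b_n^{\mathrm T}u_i=-\gamma_n\sum_{i>k}e^{(i-k)h_u\mu_n}b_n^{\mathrm T}u_i.$$
Use the left side if $\mu_n>\sigma$, and the right side otherwise. In both cases the modulus is at most $e^{-\sigma kh_u}(|\zeta_n|+\gamma_n|b_n|\,\|U\|_\sigma)$.

We have $\sum\gamma_n^2|b_n|^2<\infty$. On $[kh_u,(k+1)h_u]$ the state is bounded by $C(\|z[\zeta](kh_u)\|+|u_{k+1}|)$. Therefore
$$\|z[\zeta](t)\|\le Ce^{(1+2\varepsilon)F(\sigma)/R_u-\sigma t}\|\zeta\|,\qquad t,\sigma\ge0. \tag{2.14}$$

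Next let $T=kh_y$, $N=N(k)$ and $\tilde z^k=S(T)z_0-\hat z^k$. For $n\le N$, the $n$-th mode of $\tilde z^k$ is
$$-\sum_{l>N}c_l^{\mathrm T}Y_n(\mu_l)e^{-\mu_lT}z_l(0).$$
As $Y_n$ has degree less than $k$,
$$|Y_n(\mu_l)|e^{-\mu_lT}\le\|Y_n\|_{\mu_N}e^{-\mu_NT}e^{-h_y(\mu_l-\mu_N)}\qquad(l>N).$$
The modes $n>N$ contribute at most $e^{-\mu_NT}\|z_0\|$. Hence (2.4) gives
$$\|\tilde z^k\|\le e^{H(\mu_N)/R_y-\mu_NT+o(N\mu_N)}\|z_0\|=e^{-(1+o(1))w_{R_y}(T)}\|z_0\|, \tag{2.15}$$
because $\mu_N\sim(R_yT/\rho)^{2/d}$. By (1.3), $\sigma T\le(1+\varepsilon)F(\sigma)/R_y+w_{R_y/(1+\varepsilon)}(T)$. Consequently,
$$\sum_{k\ge0}e^{\sigma kh_y}\|\tilde z^k\|\le Ce^{(1+\varepsilon)F(\sigma)/R_y}\|z_0\|. \tag{2.16}$$

For $T_k\le t<T_{k+1}$, the corrections in (2.13) telescope, and
$$z(t)=S(t-kh_y)\tilde z^k+\sum_{j=1}^kz[\zeta^j](t-T_j).$$
Here $t-kh_y$ and $T_j-jh_y$ are bounded, and $\|\zeta^j\|\le C(\|\tilde z^{j-1}\|+\|\tilde z^j\|)$. From (2.14), (2.16) and (1.1) we obtain
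$$\|z(t)\|\le Ce^{(1+3\varepsilon)F(\sigma)/R-\sigma t}\|z_0\|\qquad\text{for all }t,\sigma\ge0. \tag{2.17}$$

**Lower bound.** Suppose that a causal controller ensures $\|z(t)\|\le Me^{-\delta t}\|z_0\|$ for all $z_0$ and $t$. We construct a state that first stays hidden from the sensors and then cannot be removed quickly. Below, $\delta\to\infty$ with $\varepsilon$ fixed, and the error terms do not depend on the controller.

Let $N$ be the largest integer with $\mu_N\le\delta$ and $m\mid N-1$. Choose $L=\varepsilon N+O(1)$ with $p\mid N-L$. Put $I=\{L+1,\dots,N\}$ and $I'=\{2,\dots,N\}$. Then, for large $\delta$ and with $C$ independent of $\varepsilon$,
$$H_I(\delta)\ge(1-C\varepsilon)H(\delta),\qquad H_{I'}(\delta)\sim H(\delta)\asymp N\delta.$$

Take $\pi_n$ and $r$ from (2.5) for $(c_n)$, $h_y$ and $I$. Let $T=(r+1)h_y$ and
$$z_0=\sum_{n\in\{1\}\cup I}\pi_ne^{\mu_nT}\phi_n.$$
The function $\sigma\mapsto\sigma T-H_I(\sigma)/R_y$ has slope at least $-o(N)$. Therefore
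$$\|z_0\|\le\exp\big(\delta T-H_I(\delta)/R_y+o(N\delta)\big). \tag{2.18}$$
By (2.5), all samples of the free output before time $T$ vanish. The controller thus acts as it does for the zero initial state. For that state $z\equiv0$, so its input has no effect. Hence the motion is free until $T'$, the first multiple of $h_u$ with $T'\ge T$.

Now take $\pi_n'$ and $r'$ from (2.5) for $(b_n)$, $h_u$ and $I'$. Put $T''=r'h_u$. By (2.3), whatever input is applied after $T'$,
$$\sum_{n\le N}\frac{\pi_n'}{\gamma_n}e^{\mu_nT''}z_n(T'+T'')=\sum_{n\in\{1\}\cup I}\frac{\pi_n'\pi_n}{\gamma_n}e^{-\mu_n(T'-T)}. \tag{2.19}$$
On the right, the term $n=1$ is bounded below by a positive constant. The other terms have total modulus at most $\exp(-H_{I'}(\mu_L)/R_u+o(N\delta))$. This tends to zero, since $H_{I'}(\mu_L)\asymp N\delta$ for fixed $\varepsilon$.

The slope argument used for (2.18) bounds the left side of (2.19) by
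$$\exp\big(\delta T''-H_{I'}(\delta)/R_u+o(N\delta)\big)\,Me^{-\delta(T+T'')}\|z_0\|.$$
Substituting (2.18), we get
$$\ln M\ge\frac{H_I(\delta)}{R_y}+\frac{H_{I'}(\delta)}{R_u}-o(N\delta). \tag{2.20}$$

Since $\varepsilon$ is arbitrary, (2.17) and (2.20) give (1.2). Minimizing (2.17) over $\sigma$ gives the decay $\exp(-w_{R/(1+3\varepsilon)}(t))$. Conversely, decay $C\exp(-w_{R'}(t))$ implies $M(\delta)\le Ce^{F(\delta)/R'}$ by (1.3), which forces $R'\le R$. We have proved the following.

**Theorem 2.1.** *Consider (2.1) with periods $h_u,h_y>0$ and any delay bound $\tau\ge0$. Let Assumption 1 hold, and put*
$$a_*=\frac d{d+2}\Big[\rho\Big(\frac{h_u}m+\frac{h_y}p\Big)\Big]^{-2/d}.$$

*(i) For every $a<a_*$, the linear controller (2.12), (2.13) with small enough $\varepsilon$ ensures, for some $C$,*
$$\|z(t)\|\le C\exp(-at^{1+2/d})\|z_0\|,\qquad t\ge0,\quad z_0\in L^2(\Omega). \tag{2.21}$$

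*(ii) For $a>a_*$, no causal controller ensures (2.21), even if $\tau=0$.*

*(iii) The least overshoot satisfies (1.2). In particular, for $d=2$,*
$$\ln M(\delta)\sim\Big(\frac{h_u}m+\frac{h_y}p\Big)\frac{|\Omega|\,\delta^2}{8\pi}.$$

**Remark 2.1** (Controllers of fixed dimension). Let $h_u/h_y$ be rational and let $\delta$ be large. By (2.21), there is a common multiple $T=O(\delta^{d/2})$ of the periods with $\|z(T)\|\le e^{-\delta T}\|z_0\|$. Restarting the controller at multiples of $T$ preserves (2.17) for $\sigma=\delta$. Thus the asymptotics (1.2) is attained by linear periodic controllers that store $O(\delta^{d/2})$ numbers. This is the order of the number of modes that decay more slowly than $e^{-\delta t}$.

**Remark 2.2** (Some nondegeneracy is needed). On a Dirichlet square with constant $q$, the multiplicities are unbounded. Some mode is then uncontrollable, and (i) fails.

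Part (ii) can fail too. Let $p=1$, let the spectrum be simple, and let $(b_n)$ be nondegenerate. Choose $c_n>0$ with $c_{n+1}/c_n\to0$ fast enough. The Lagrange observer then has error at most $2e^{-\mu_NT}\|z_0\|$ in place of (2.15), and (2.13) reaches some $a>a_*$.

## 3. Aperiodic actuation and self-triggered measurement

Let $m=p=1$, and let Assumption 1 hold. The eigenvalue gaps then have a polynomial lower bound. All $b_n,c_n$ are nonzero, and $|b_n|,|c_n|\ge e^{-o(n\mu_n)}$. In case (a), this follows by taking $I=\{1,\dots,N\}$ and $I=\{N\}$.

We enlarge the class of controllers. Each sampling instant may depend on the earlier samples. The input may be any locally bounded measurable signal that depends causally on the samples. We only require that, for a fixed $k_0$ and along every trajectory:

- each time interval of length $t$ contains at most $k_0+t/h_y$ sampling instants;
- the input keeps its sign between consecutive breakpoints, and each time interval of length $t$ contains at most $k_0+t/h_u$ breakpoints.

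The second condition holds for every held input whose updates have average dwell time $h_u$, however they are triggered.

We compare irregular instants with equally spaced ones by an argument of Pinkus–Smith type [1, Section 3.2]. Let $1\notin I$, $r=|I|$ and $\theta_1<\dots<\theta_r$. By Lemma 1.2, there is a unique sum
$$P_\theta(t)=e^{\mu_1t}+\sum_{n\in I}p_n(\theta)e^{\mu_nt}$$
with these zeros. It is positive before $\theta_1$ and changes sign exactly at the $\theta_i$. Put $p_1=1$.

**Lemma 3.1.** *Fix $h>0$ and $k_1\ge0$. Let $I\not\ni1$ be an index interval with maximum $N$, and let $\theta_i\ge(i-k_1)h$ for all $i$. Then*
$$\ln|p_n(\theta)|\le-hH_I(\mu_n)+o(N\mu_N),$$
*uniformly in $\theta$, $I$ and $n$.*

*Proof.* Move one zero $\theta_i$ to the right, keeping the order, to obtain $\theta'$. The difference $Q=P_{\theta'}-P_\theta$ has $r$ terms and the $r-1$ zeros $\theta_k$, $k\ne i$. Also, $Q(\theta_i)=P_{\theta'}(\theta_i)$ has sign $(-1)^{i-1}$. By Lemma 1.2, $Q$ is positive near $-\infty$, and its coefficients alternate starting with a plus sign.

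The coefficients $p_n(\theta)$ and $p_n(\theta')$, $n\in I$, alternate starting with a minus sign. Hence $|p_n(\theta')|<|p_n(\theta)|$.

Moving the zeros one at a time, we see that $|p_n|$ is largest for $\theta_i=(i-k_1)h$. There $p_n=-\pi_ne^{(\mu_n-\mu_1)k_1h}$, with $\pi_n$ given by (2.5) for the constant family $b_n\equiv1$. ∎

Suppose that a controller of the enlarged class has overshoot $M$ at rate $\delta$. Define $N,I,I'$ as in Section 2.2, and put $r=|I|$, $r'=|I'|$.

Let $s_1<s_2<\cdots$ be the sampling instants for $z_0=0$. If there are finitely many, append fictitious ones at distance $h_y$ from each other. Put $T=s_{r+1}$ and $\theta_i=T-s_{r+1-i}$, so that $\theta_i\ge(i-k_0)h_y$. Take
$$z_0=\sum_{n\in\{1\}\cup I}\frac{p_n(\theta)}{c_n}e^{\mu_nT}\phi_n.$$
Its free output is $P_\theta(T-t)$, which vanishes at $s_1,\dots,s_r$. So $u=0$ almost everywhere on $[0,T]$. Since $T\ge(r-k_0)h_y$, Lemma 3.1 gives (2.18) again.

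Put $T''=(r'-k_0-1)h_u$. The function $u(T+\cdot)$ has at most $r'-1$ sign changes in $(0,T'')$. We choose the $r'$ zeros of $\bar P(t)=\sum_{n\le N}\bar p_ne^{\mu_nt}$, with $\bar p_1=1$, as follows:

- take the points where $u(T+\cdot)$ changes sign;
- include or omit the point $0$, so that $b_1c_1\bar P(t)u(T+t)\ge0$ on $(0,T'')$;
- place the remaining zeros beyond $r'h_u$.

Lemma 3.1 applies to $\bar P$ with $h=h_u$ and $k_1=k_0+1$. By (2.2),
$$\sum_{n\le N}\frac{\bar p_n}{b_n}e^{\mu_nT''}z_n(T+T'')=\frac1{b_1c_1}+\sum_{n\in I}\frac{\bar p_np_n}{b_nc_n}+\int_0^{T''}\bar P(t)u(T+t)\,dt.$$
The sum on the right tends to zero, as in (2.19). The integral is zero or has the sign of $b_1c_1$. So the left side has modulus at least $1/(2|b_1c_1|)$ for large $\delta$. Bounding it as we bounded the left side of (2.19), we obtain (2.20). The periodic controllers belong to the enlarged class if $k_0\ge1$, which gives the next result.

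**Theorem 3.1.** *Let $m=p=1$, let Assumption 1 hold, and fix $k_0\ge1$. Then Theorem 2.1 remains valid, with the same $a_*$ and the same asymptotics of $\ln M(\delta)$, for the controllers of this section.*

**Remark 3.1.** The theorem does not cover a trigger placed at the sensor that monitors $y$ continuously. The transmission times of such a trigger carry additional information.

## 4. Generic reaction coefficients, actuators and sensors

**Reaction coefficient.** We first show that a small random change of $q$ separates the eigenvalues polynomially. Fix $q_0\in L^\infty(\Omega)$ and $j_0\in\mathbb N$, and let
$$q=q_0-\sum_{j\ge j_0}q_j,\qquad q_j=2^{-j(d+1)}\sum_{Q\in\mathcal D_j}\xi_Q\chi_Q. \tag{4.1}$$
Here $\mathcal D_j$ is the set of dyadic cubes of side $2^{-j}$, and the $\xi_Q$ are independent and uniform on $[0,1]$. The idea is that a very small cube acts on the low modes almost as a rank-one perturbation.

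Let $N$ be large. Choose $j$ so that $\kappa=2^{-j}\in(N^{-B}/2,N^{-B}]$, where $B$ will be fixed below. Until then, the constants $C$ do not depend on $B$ or on the random variables.

Condition on all levels other than $j$. Let $\mathcal A^0=\mathcal A-q_j$, and let $X$ be the span of its first $2N$ eigenfunctions $\phi_n^0$. Let $G$ be the compression of $\mathcal A$ to $X$. For $f\in X$ and $f'\perp X$,
$$2|\langle q_jf,f'\rangle|\le\kappa^{2d+2}\|f\|^2+\|f'\|^2.$$
Hence $\mathcal A\ge(G-\kappa^{2d+2})\oplus(\mathcal A^0|_{X^\perp}-1)$. By the min–max principle and Weyl's law, the first $N+1$ eigenvalues of $\mathcal A$ and of $G$ differ by at most $\kappa^{2d+2}$.

Every $f\in X$ satisfies $\|f\|_{H^1}\le N^C\|f\|$. By the Sobolev embedding, $\|f\|\le2\|f\|_{L^2(\Omega')}$, where $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge N^{-C}\}$. Interior elliptic estimates for the $\phi_n^0$ give $|f|+|\nabla f|\le N^C\|f\|$ on an $N^{-C}$-neighbourhood of $\Omega'$, with a larger $C$.

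Choose $x_1,\dots,x_{2N}\in\Omega'$ maximizing $|\det(\phi_n^0(x_i))|$. Cramer's rule gives $\sup_{\Omega'}|f|\le\sum_i|f(x_i)|$ for $f\in X$. Thus the vectors $v_i=(\phi_n^0(x_i))_{n\le2N}$ satisfy
$$|v_i|\le N^C,\qquad\sum_iv_iv_i^{\mathrm T}\ge N^{-C}\,\mathrm{Id}. \tag{4.2}$$
Apply the gradient bound to the element of $X$ that equals $1$ at $x_i$ and $0$ at the other points. It shows that the points are $N^{-C}$-separated. For large $B$ they therefore lie in distinct cubes $Q_i\in\mathcal D_j$ on which the gradient bound holds.

Condition also on all $\xi_Q$ except $\xi_i=\xi_{Q_i}$. With $\beta=\kappa^{2d+1}$ and a fixed symmetric matrix $G_0$, we have
$$\|G-\tilde G\|\le N^C\beta\kappa,\qquad\tilde G=G_0+\beta\sum_i\xi_iv_iv_i^{\mathrm T}. \tag{4.3}$$
Let $\nu_J$ be the number of eigenvalues of $\tilde G$ in an interval $J$. By (4.2), $\nu_J\le N^C\sum_iv_i^{\mathrm T}\chi_J(\tilde G)v_i$. Lemma 1.3 then gives $\mathbb E\nu_J\le N^C|J|/\beta$.

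Following [3], let $\nu_J^{(i)}$ be the same count after $\xi_i$ is replaced by an independent copy. It is independent of $\xi_i$, and $\nu_J-1\le\nu_J^{(i)}$ by interlacing. Integrating first in $\xi_i$, we get
$$\mathbb E[\nu_J(\nu_J-1)]\le N^C\sum_i\mathbb E\big[v_i^{\mathrm T}\chi_J(\tilde G)v_i\,\nu_J^{(i)}\big]\le N^C(|J|/\beta)^2.$$
The eigenvalues of $\tilde G$ lie within $N^C\beta$ of those of $G_0$. Put $\eta=\beta\sqrt\kappa$. Any two of them at distance at most $\eta$ lie together in one of $N^C\beta/\eta$ fixed intervals of length $2\eta$. So the probability that such a pair exists is at most $N^C\sqrt\kappa$.

Now fix $B$ so that $N^C\sqrt\kappa\le N^{-2}$. The error in (4.3) and the error $\kappa^{2d+2}=\beta\kappa$ are then $o(\eta)$. With probability at least $1-N^{-2}$, the first $N$ gaps of $\mathcal A$ exceed $\eta/2$. By the Borel–Cantelli lemma, almost surely there is $C$ such that
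$$\mu_{n+1}-\mu_n\ge n^{-C}/C\qquad\text{for all }n. \tag{4.4}$$

**Actuators and sensors.** Assume (4.4). Let $b^\sharp\in L^2(\Omega)^m$ have the components $\sum_{n\equiv j\ (\mathrm{mod}\ m)}n^{-1}\phi_n$, $j=1,\dots,m$. Define $c^\sharp\in L^2(\Omega)^p$ likewise.

For arbitrary $b$ and $b_\Gamma$, replace $b$ by $b+\theta b^\sharp$. Then $\det\mathcal K_I$ is a polynomial in $\theta$ of degree $|I|\le N$, with leading coefficient $\pm D_I\prod_{n\in I}n^{-1}$. If $\theta$ is at distance at least $N^{-4}$ from its roots, then $|\det\mathcal K_I|\ge D_IN^{-5N}$.

At most $N$ index intervals have maximum $N$, so the excluded real $\theta$ have measure at most $2N^{-2}$. By the Borel–Cantelli lemma, (a) holds for almost every $\theta$. The same argument applies to the sensors. This proves:

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$ be any bounded connected Lipschitz domain, with any splitting of its boundary, and let $q_0\in L^\infty(\Omega)$. The coefficient (4.1) satisfies (4.4) almost surely.*

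*Whenever (4.4) holds, for any $m,p,h_u,h_y$ and any profiles in (2.1), Assumption 1 holds with the in-domain profiles $b+\theta b^\sharp$ and $c+\theta'c^\sharp$ for almost every $(\theta,\theta')\in\mathbb R^2$.*

All these perturbations can be taken arbitrarily small. In the terminology of [8], Theorem 2.1 applies to a prevalent set of reaction coefficients and, for each of them, to a prevalent set of in-domain profiles.

## 5. Examples

**A rectangle with boundary actuation and boundary measurement.** Let $\Omega=(0,L_1)\times(0,L_2)$ with $L_1^2=\sqrt2L_2^2$, and let $q$ be constant. As in [21], let $\Gamma_N$ be the side $x_2=0$. The eigenvalues are
$$\pi^2\big[k^2+\sqrt2\,(l-\tfrac12)^2\big]/L_1^2-q,\qquad k,l\ge1.$$
Their differences have the form $\pi^2(A+\sqrt2B)/L_1^2$ with integers $(A,B)\ne(0,0)$. Since $|A^2-2B^2|\ge1$, we get $\mu_{n+1}-\mu_n\ge1/(Cn)$.

Take $b=c=0$. Let the $j$-th component of $b_\Gamma$ be $\sum_{k\equiv j\ (\mathrm{mod}\ m)}k^{-1}\sin(k\pi x_1/L_1)$, and define $c_\Gamma$ likewise with $p$ in place of $m$. The mode $(k,l)$ has the input vector $\sqrt{L_1/L_2}\,k^{-1}\mathbf e_j$, where $k\equiv j\pmod m$. Counting lattice points shows that each class has density $1/m$. So (b) holds for the actuators, and likewise for the sensors.

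For the area $|\Omega|=16/3$ used in [21] and $h_u=h_y=0.1$, Theorem 2.1 gives the following thresholds for the decay $e^{-at^2}$.

| $(m,p)$ | $(1,1)$ | $(2,1)$ | $(3,1)$ | $(2,2)$ |
|---|---|---|---|---|
| $a_*$ | 5.89 | 7.85 | 8.84 | 11.78 |

With one sensor, no number of such actuators reaches the value for $(2,2)$. More generally, if $R_u+R_y$ is fixed, (1.1) shows that the best constant allocation is $R_u=R_y$.

**An interval.** Let $\Omega=(0,1)$ with constant $q$, Neumann actuation at $x=0$, $z(1,t)=0$, and $y(t)=z(0,t)$. Then $b_n=c_n=\sqrt2$ and $\mu_n=\pi^2(n-\frac12)^2-q$, so (b) holds. The threshold for the decay $e^{-at^3}$ is
$$a_*=\frac{\pi^2}{3(h_u+h_y)^2}.$$
By Theorem 3.1, it is unchanged by aperiodic updates and self-triggered sampling with the same average dwell times.

## 6. Conclusions

For heat equations with nondegenerate actuators and sensors, we found the sharp decay constant and the logarithmic asymptotics of the least overshoot under delayed sampled-data output feedback. Both are determined by Weyl's law and by the sum $h_u/m+h_y/p$. The lower bound holds for all causal controllers, and the nondegeneracy assumption is generic on every bounded Lipschitz domain.

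The controller that approaches the limit uses an exact model and noise-free samples. The borderline case $a=a_*$, the effect of noise, and aperiodic scheduling of several devices remain open.
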